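# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MARGINAL INTEGRATION IN ADDITIVE MODELS WITH INTERACTION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main estimation results of Sperlich, Tjøstheim, and Yang (2002), the asymptotic normality of the marginal integration estimators of main effects and pairwise interactions. We work under their assumptions and make explicit a nondegeneracy condition: the support is a rectangle, and the nuisance kernel keeps positive mass at its boundary. For second-order kernels we obtain their statements as published. For kernels of any order, and for all of their bandwidths, we obtain the same limits after a nonrandom shift of order at most $g^2$, where $g$ is the nuisance bandwidth. An example with a fourth-order kernel shows that the published statements can fail without this shift. The proof rests on one reflection and one application of the Efron–Stein inequality.

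## 1. INTRODUCTION

A common way to escape the curse of dimensionality in the regression model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad X=(X_1,\dots,X_d), \tag{1}$$

is to let the regressors act only singly and in pairs:

$$m(x)=c+\sum_{\alpha=1}^d f_\alpha(x_\alpha)+\sum_{\alpha<\beta}f_{\alpha\beta}(x_\alpha,x_\beta). \tag{2}$$

A component of (2) can be estimated by fitting a $d$-dimensional smoother and averaging it over the remaining, or nuisance, directions. This is the marginal integration method of Newey (1994), Tjøstheim and Auestad (1994), and Linton and Nielsen (1995). Sperlich, Tjøstheim, and Yang (2002), hereafter STY, applied it to (2). Their Theorems 1 and 2, which give the limit laws of the estimated main effects and interactions, are the subject of this paper.

The difficulty is that the smoother being averaged may converge very slowly, and it depends nonlinearly on the design. The proofs known to us expand its inverse design matrix at an explicit rate and then analyze the resulting multiple sums. STY take these steps from the closest earlier work, Fan, Härdle, and Mammen (1998) and Severance-Lossin and Sperlich (1999). The bandwidth conditions of Fan et al. are more restrictive than those of STY; see the restatement in Ernest and Bühlmann (2015, Thm. 1).

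We avoid the expansion. For the noise and the usual $h^2$ bias, consistency of the design matrix at the sample points is enough, without any rate. Only the error caused by smoothing in the nuisance directions remains, and two observations dispose of it.

1. The weight of an observation is an *even* function of its nuisance displacement, even after the design matrix is inverted. The first-order part of the error therefore has mean zero away from the boundary.
2. Replacing one observation changes the error very little. By the Efron–Stein inequality its variance is then negligible.

The tools themselves are not new. The linear approximation of the noise is that of Fan et al. (1998) and STY, and summed smoothing weights are used similarly by Lin and Han (2022). Delyon and Portier (2013) apply the Efron–Stein inequality to averages involving kernel estimators. Cancellation of odd terms underlies the bias calculation for matching estimators in Abadie and Imbens (2006). We have not seen the two observations above used for marginal integration.

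Our statements differ from those of STY in two respects. First, we impose a condition, (A0) below, under which the design matrices that define the estimator do not degenerate. Second, the centering contains a nonrandom term of order $O(g^2)$. Under the conditions of STY this term is negligible for second-order kernels. For higher order kernels it need not be, so their theorems are false in the generality stated. We do not treat their results on derivatives, one-step estimators, or tests.

Section 2 describes the model. Section 3 defines the estimators and states the two limit theorems. Section 4 evaluates the additional centering term and gives the counterexample. All proofs are in the Appendix.

## 2. THE MODEL AND ITS MARGINALS

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ from (1) and (2), with $d\ge2$. The error $\varepsilon$ is independent of $X$ and has mean zero and variance one. Let $X_{\underline\alpha}$ and $X_{\underline{\alpha\beta}}$ denote $X$ without the indicated coordinates. The densities of $X$, $X_\alpha$, $X_{\underline\alpha}$, and $X_{\underline{\alpha\beta}}$ are $\varphi$, $\varphi_\alpha$, $\varphi_{\underline\alpha}$, and $\varphi_{\underline{\alpha\beta}}$. The components are identified by

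$$Ef_\alpha(X_\alpha)=0,\qquad Ef_{\alpha\beta}(X_\alpha,x_\beta)=Ef_{\alpha\beta}(x_\alpha,X_\beta)=0. \tag{3}$$

Put $c_{\alpha\beta}=Ef_{\alpha\beta}(X_\alpha,X_\beta)$ and

$$F_\alpha(x_\alpha)=Em(x_\alpha,X_{\underline\alpha}),\qquad F_{\alpha\beta}(x_\alpha,x_\beta)=Em(x_\alpha,x_\beta,X_{\underline{\alpha\beta}}),$$

$$f^*_{\alpha\beta}=F_{\alpha\beta}-F_\alpha-F_\beta+EY.$$

The following identities are due to STY. We reprove them for completeness.

**LEMMA 1.** *Under (3), $F_\alpha-f_\alpha$ is constant and $f^*_{\alpha\beta}=f_{\alpha\beta}+c_{\alpha\beta}$.*

## 3. MARGINAL INTEGRATION ESTIMATION

### 3.1. The Estimators

One notation covers both cases. Write $X=(T,Z)$, where $T=X_\alpha$ (dimension $k=1$) or $T=(X_\alpha,X_\beta)$ (dimension $k=2$). The vector $Z$ holds the other $p=d-k$ coordinates and has density $\psi$ and support $B$. At a fixed point $t$ the target is $F(t)=Em(t,Z)$.

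Let $K$ and $L$ be univariate kernels, extended to vectors as products, and let $h$ and $g$ be bandwidths. Set

$$U_i=\frac{T_i-t}{h},\qquad V_i(z)=\frac{Z_i-z}{g},\qquad N=nh^kg^p,$$

and let $r(u)=(1,u^\top)^\top$ and $e=(1,0,\dots,0)^\top$. The preestimator is local linear in $T$ and local constant in $Z$:

$$S(z)=\frac1N\sum_{i=1}^nK(U_i)L(V_i(z))\,r(U_i)r(U_i)^\top,$$

$$\hat m(t,z)=e^\top S(z)^{-1}\frac1N\sum_{i=1}^nK(U_i)L(V_i(z))\,r(U_i)Y_i .$$

The marginal integration estimator is

$$\hat F(t)=\frac1n\sum_{l=1}^n\hat m(t,Z_l), \tag{4}$$

defined arbitrarily if some $S(Z_l)$ is singular. This gives $\hat F_\alpha$ for $k=1$ and $\hat F_{\alpha\beta}$ for $k=2$. With the same $h$ and $g$ in each term, the interaction is estimated by

$$\hat f^*_{\alpha\beta}=\hat F_{\alpha\beta}-\hat F_\alpha-\hat F_\beta+\frac1n\sum_{i=1}^nY_i. \tag{5}$$

These are the estimators in equations (10) and (11) of STY.

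### 3.2. Asymptotic Distributions

We use the following assumptions.

(A0) The support $A$ of $\varphi$ is a product of intervals, and $\Lambda(s)=\int_{-\infty}^sL(v)\,dv>0$ for all $s\ge0$.

(A1) The kernels $K$ and $L$ are bounded, symmetric, and compactly supported, and they integrate to one. Moreover, $K\ge0$.

(A2a) $h=h_0n^{-1/5}$, $g\to0$, and $nhg^{d-1}/\ln n\to\infty$.

(A2b) $h=h_0n^{-1/6}$, $g\to0$, $nhg^{d-1}/\ln n\to\infty$, and $nh^2g^{d-2}/\ln n\to\infty$.

(A3) The functions $f_\alpha$ and $f_{\alpha\beta}$ are twice continuously differentiable on $A$.

(A4) The function $\sigma^2$ is continuous on $A$.

(A5) The set $A$ is compact, and on $A$ the density $\varphi$ is Lipschitz continuous and bounded away from zero.

**Remark 1.** Conditions (A1)–(A5) are implied by those of STY. They further require that $L$ have some order $q\ge2$, meaning that $\int v^jL(v)\,dv=0$ for $0<j<q$, and that $g^q/h^2\to0$.

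**Remark 2.** Condition (A0) is not listed in STY, but their Lemma A2 presupposes nondegeneracy, since it treats every point $(t,Z_l)$ as interior to $A$. Some product structure is unavoidable. If $(t,z)\notin A$ for some $z\in B$, then with probability tending to one some $S(Z_l)$ is zero and (4) is undefined. The condition on $\Lambda$ says that the expected design matrix stays nonsingular near a face of $A$. It holds for every nonnegative $L$ and for the fourth-order kernel (8) below.

Write $\mu_2=\int u^2K(u)\,du$ and $\|K\|_2^2=\int K^2(u)\,du$ for the univariate kernel. The shifts in the next two theorems depend on $n$ and on the point of estimation. They are defined in (A.6).

**THEOREM 1.** *Let $x_\alpha$ be interior to the support of $\varphi_\alpha$. Under (A0), (A1), (A2a), and (A3)–(A5) there is a nonrandom $\theta_\alpha=O(g^2)$ such that*

$$\sqrt{nh}\,\{\hat F_\alpha(x_\alpha)-F_\alpha(x_\alpha)-h^2b_1-\theta_\alpha\}\xrightarrow{\mathcal L}N(0,v_1),$$

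*where*

$$b_1=\frac{\mu_2}2f_\alpha^{(2)}(x_\alpha),\qquad v_1=\|K\|_2^2\int\sigma^2(x)\frac{\varphi^2_{\underline\alpha}(x_{\underline\alpha})}{\varphi(x)}\,dx_{\underline\alpha}.$$

*If $g/h\to0$, then $\theta_\alpha$ may be omitted.*

**THEOREM 2.** *Let $(x_\alpha,x_\beta)$ be interior to the support of $(X_\alpha,X_\beta)$. Under (A0), (A1), (A2b), and (A3)–(A5) there is a nonrandom $\theta^*_{\alpha\beta}=\theta_{\alpha\beta}-\theta_\alpha-\theta_\beta=O(g^2)$ such that*

$$\sqrt{nh^2}\,\{\hat f^*_{\alpha\beta}(x_\alpha,x_\beta)-f^*_{\alpha\beta}(x_\alpha,x_\beta)-h^2B_1-\theta^*_{\alpha\beta}\}\xrightarrow{\mathcal L}N(0,V_1),$$

*where*

$$B_1=\frac{\mu_2}2\{f^{(2,0)}_{\alpha\beta}+f^{(0,2)}_{\alpha\beta}\}(x_\alpha,x_\beta),\qquad V_1=\|K\|_2^4\int\sigma^2(x)\frac{\varphi^2_{\underline{\alpha\beta}}(x_{\underline{\alpha\beta}})}{\varphi(x)}\,dx_{\underline{\alpha\beta}}.$$

*If $g/h\to0$, then $\theta^*_{\alpha\beta}$ may be omitted.*

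For $q=2$ the condition $g^q/h^2\to0$ of STY is precisely $g/h\to0$, so we recover their statements. That condition is compatible with (A2a) for $d\le4$ and with (A2b) for $d\le5$. The theorems with the shift hold in every dimension. They also show, for every $q$, that under (A0) the published conclusion holds *if and only if* the shift is $o(h^2)$.

## 4. KERNELS OF HIGHER ORDER

A kernel of order $q>2$ is meant to permit $g$ much larger than $h$. To see how far it succeeds, we evaluate the shift. Let $\theta$ stand for $\theta_\alpha$ when $k=1$ and for $\theta_{\alpha\beta}$ when $k=2$. Let $B_g$ be the set of points of $B$ within distance $2g$ of its boundary. Define

$$H_z(u,v)=\{m(t+hu,z+gv)-m(t+hu,z)\}\,\varphi(t+hu,z+gv), \tag{6}$$

which is zero when $z+gv\notin B$, and

$$\bar S(z)=\iint K(u)L(v)\,r(u)r(u)^\top\varphi(t+hu,z+gv)\,du\,dv,$$

$$\gamma(z)=e^\top\bar S(z)^{-1}\iint K(u)L(v)\,r(u)H_z(u,v)\,du\,dv .$$

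**THEOREM 3.** *Under the conditions of Theorem 1 or Theorem 2,*

$$\theta=E\gamma(Z)+O(g^2/N).$$

*If, in addition, $L$ has order $q$, and $m$ and $\varphi$ have bounded continuous derivatives up to order $q$ inside $A$, then*

$$\theta=\int_{B_g}\gamma(z)\psi(z)\,dz+O(g^q)+O(g^2/N). \tag{7}$$

The condition $g^q/h^2\to0$ controls only the middle term of (7). The last term is a nonlinearity bias of the kind studied by Cattaneo, Crump, and Jansson (2013). The first term comes from the boundary. It is absent when one integrates against a weight supported inside $B$, as in Boente and Martínez (2015). For the estimator (4) it can dominate.

**PROPOSITION 1.** *Let $X$ be uniform on $[0,1]^3$, $m(x)=x_3^2$, and $\sigma\equiv1$. Let $K$ be the quartic kernel, $g=h^{3/4}$, and*

$$L(v)=\tfrac{15}{32}(1-v^2)(3-7v^2)\,\mathbb 1\{|v|\le1\}. \tag{8}$$

*With $h$ as in (A2a) or (A2b), respectively, (A0) and all assumptions of Theorems 1 and 2 of STY hold with $q=4$. Nevertheless, at every interior point,*

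$$\sqrt{nh}\,(\hat F_1-F_1-h^2b_1)\xrightarrow{p}-\infty,\qquad \sqrt{nh^2}\,(\hat f^*_{12}-f^*_{12}-h^2B_1)\xrightarrow{p}+\infty .$$

## APPENDIX

Besides the Lindeberg central limit theorem we use two standard inequalities (Boucheron, Lugosi, and Massart, 2013, Ch. 2 and Thm. 3.1).

*Bernstein.* If the $\xi_i$ are independent and centered, $|\xi_i|\le b$, and $\sum\operatorname{Var}\xi_i\le s^2$, then $P(|\sum\xi_i|>x)\le2\exp\{-x^2/(2s^2+2bx/3)\}$.

*Efron–Stein.* Let $R$ be a square integrable symmetric function of i.i.d. variables $X_1,\dots,X_n$. Let $R'$ be its value when $X_1$ is replaced by an independent copy. Then $\operatorname{Var}R\le\frac n2E(R-R')^2$.

**Proof of Lemma 1.** Integrate (2) term by term and use (3). This gives

$$F_\alpha=c+f_\alpha+\sum_{\alpha\notin\{\gamma,\delta\}}c_{\gamma\delta},\qquad F_{\alpha\beta}=c+f_\alpha+f_\beta+f_{\alpha\beta}+\sum_{\alpha,\beta\notin\{\gamma,\delta\}}c_{\gamma\delta},$$

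and $EY=c+\sum c_{\gamma\delta}$, the sums being over pairs $\gamma<\delta$. In $F_{\alpha\beta}-F_\alpha-F_\beta+EY$ everything cancels except $f_{\alpha\beta}+c_{\alpha\beta}$. ∎

**Proof of Theorems 1 and 2.** Assume (A0), (A1), and (A3)–(A5). Let $t$ be an interior point, and suppose only that $h,g\to0$ and $N/\ln n\to\infty$. With $\Delta F$ the Laplacian of $F$, we shall prove that

$$\hat F(t)=F(t)+\frac{\mu_2}2h^2\Delta F(t)+\theta+\frac{\zeta_n}{\sqrt{nh^k}}+o_p(h^2), \tag{A.1}$$

where $\theta=O(g^2)$ is nonrandom and

$$\zeta_n\xrightarrow{\mathcal L}N(0,v_0),\qquad v_0=\|K\|_2^{2k}\int_B\sigma^2(t,z)\frac{\psi^2(z)}{\varphi(t,z)}\,dz .$$

Throughout, $n$ is large, $C$ denotes constants, and vectors carry the maximum norm. We take the kernels to vanish outside $[-1,1]$; other supports change only constants. Put $I_i=\mathbb 1\{|U_i|\le1\}$ and $J_i(z)=\mathbb 1\{|V_i(z)|\le1\}$. All $o_p(1)$ terms are uniform in the indices $i$ and $l$. If $p=0$, read $L=J_i=\psi=1$ and $B_g=\emptyset$.

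**LEMMA A1.** *If $\chi$ is bounded and vanishes outside $[-1,1]^d$, then for each $\eta>0$*

$$P\Big\{\max_l\Big|\frac1N\sum_i\chi(U_i,V_i(Z_l))-\iint\chi(u,v)\varphi(t+hu,Z_l+gv)\,du\,dv\Big|>\eta\Big\}=O(n^{-5}).$$

*The same holds for functions of $v$ alone, with $ng^p$ and $\psi$ in place of $N$ and $\varphi$.*

**Proof.** Condition on $X_l$. The term $i=l$ is $O(1/N)$. The other terms are independent, are bounded by $C/N$, and have total variance at most $C/N$. Their means add up to $1-1/n$ times the integral. Bernstein's inequality and a union bound over $l$ give the bound $2ne^{-N/C}$, and $N/\ln n\to\infty$. The second case is the same with $k=0$. ∎

*(i) The weights.* Let

$$M=\operatorname{diag}(1,\mu_2,\dots,\mu_2),\qquad D(z)=\varphi(t,z)\int L(v)\,\mathbb 1\{z+gv\in B\}\,dv .$$

The integral is a product of values $\Lambda(s)$ with $s\ge0$. Hence (A0) and (A5) give $D\ge c_0$ on $B$ for a constant $c_0>0$. Also, $D(z)=\varphi(t,z)$ if $z$ is farther than $g$ from the boundary. Since $\varphi$ is Lipschitz on $A$, we have $\bar S(z)=D(z)M+O(h+g)$ uniformly on $B$. By Lemma A1,

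$$S(Z_l)=D(Z_l)M+o_p(1). \tag{A.2}$$

Set $C_0=4\|M^{-1}\|/c_0$. Let $S^+=S^{-1}$ if this inverse exists and has operator norm at most $C_0$, and let $S^+=0$ otherwise. By Lemma A1, for a large constant $C_1$, the event

$$G=\Big\{S^+(Z_l)=S(Z_l)^{-1},\ \ \sum_iI_iJ_i(Z_l)\le C_1N,\ \ \sum_iJ_i(Z_l)\le C_1ng^p\ \text{ for all }l\Big\}$$

has probability $1-O(n^{-5})$. Define

$$w_i(z)=N^{-1}K(U_i)L(V_i(z))\,e^\top S^+(z)\,r(U_i).$$

We always have $|w_i(z)|\le CI_iJ_i(z)/N$. On $G$,

$$\sum_iw_i(Z_l)=1,\qquad\sum_iw_i(Z_l)U_i=0,\qquad\sum_i|w_i(Z_l)|\le C. \tag{A.3}$$

Because $e^\top M^{-1}r(u)=1$, equation (A.2) gives

$$w_i(Z_l)=N^{-1}K(U_i)L(V_i(Z_l))\,\{D(Z_l)^{-1}+o_p(1)\}. \tag{A.4}$$

Put $\delta_i(z)=m(T_i,Z_i)-m(T_i,z)$, so that $|\delta_i(z)|\le Cg$ when $J_i(z)=1$. On $G$ we have $\hat F(t)=R_1+R_2+R_3$, where

$$R_1=\frac1n\sum_{l,i}w_i(Z_l)\,m(T_i,Z_l),\qquad R_2=\frac1n\sum_{l,i}w_i(Z_l)\,\delta_i(Z_l),\qquad R_3=\frac1n\sum_{l,i}w_i(Z_l)\,\sigma(X_i)\varepsilon_i .$$

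*(ii) The term $R_1$.* By (A.4) and the lower right block of (A.2), $\sum_iw_i(Z_l)U_iU_i^\top$ equals $\mu_2$ times the identity matrix, plus $o_p(1)$. Expand $m(\cdot,Z_l)$ to second order at $t$ and use (A.3):

$$\begin{aligned}R_1&=\frac1n\sum_l\Big\{m(t,Z_l)+\frac{\mu_2}2h^2\Delta_tm(t,Z_l)\Big\}+o_p(h^2)\\&=F(t)+\frac{\mu_2}2h^2\Delta F(t)+O_p(n^{-1/2})+o_p(h^2).\end{aligned} \tag{A.5}$$

*(iii) The mean of $R_2$.* Define $\theta=ER_2$. By exchangeability and $\delta_1(Z_1)=0$, we have $\theta=(n-1)E\{w_2(Z_1)\delta_2(Z_1)\}$.

Fix all design points except $X_2$, and put $z=Z_1$. Let $\omega(u,v)$ be the value of $Nw_2(z)$ when $X_2=(t+hu,z+gv)$. This function is bounded by $C$ and vanishes outside the unit cube. It is *even in $v$*, because $v$ enters it, including the matrix $S^+(z)$, only through $L(v)$. Integrating over $X_2$ gives, with $H$ as in (6),

$$\theta=ER_2=\Big(1-\frac1n\Big)E\iint\omega(u,v)H_{Z_1}(u,v)\,du\,dv. \tag{A.6}$$

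On the unit cube $|H_z|\le Cg$. If $z\notin B_g$, then

$$H_z(u,v)=g\,\varphi(t+hu,z)\,v^\top\nabla_zm(t+hu,z)+O(g^2),$$

and the first term is odd in $v$. Thus every function $\omega$ on the cube that is even in $v$ satisfies

$$\Big|\iint\omega H_z\Big|\le C\sup|\omega|\,\big(g^2+g\,\mathbb 1\{z\in B_g\}\big). \tag{A.7}$$

Since $P(Z\in B_g)=O(g)$, it follows that $\theta=O(g^2)$.

*(iv) The variance of $R_2$.* Write

$$R_2=\frac1n\sum_le^\top S^+(Z_l)\nu(Z_l),\qquad\nu(z)=\frac1N\sum_iK(U_i)L(V_i(z))\,r(U_i)\delta_i(z).$$

On $G$ we have $|\nu(Z_l)|\le Cg$. Replace $X_1$ by an independent copy, mark the new quantities by primes, and work on $G\cap G'$.

The summand $l=1$ changes by at most $Cg$. For $l\ge2$, the changes in $S(Z_l)$ and in $\nu(Z_l)/g$ are at most

$$C\{I_1J_1(Z_l)+I_1'J_1'(Z_l)\}/N .$$

Since $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$, the $l$th summand changes by at most $Cg$ times this bound. Now $\sum_lJ_1(Z_l)=\sum_lJ_l(Z_1)\le C_1ng^p$, and likewise with primes. Hence

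$$|R_2-R_2'|\le Cg\Big(\frac1n+\frac{I_1+I_1'}{nh^k}\Big)\qquad\text{on }G\cap G'.$$

Off this event, which has probability $O(n^{-5})$, use the trivial bound $|R_2|,|R_2'|\le Cn$. As $EI_1=O(h^k)$, the Efron–Stein inequality yields

$$\operatorname{Var}R_2\le\frac{Cg^2}{nh^k}+\frac C{n^2},\qquad\text{so that}\qquad R_2=\theta+o_p\{(nh^k)^{-1/2}\}. \tag{A.8}$$

*(v) The term $R_3$.* By (A.4), $R_3=(nh^k)^{-1}\sum_ia_i\sigma(X_i)\varepsilon_i$, where the coefficients

$$a_i=h^k\sum_lw_i(Z_l)=K(U_i)\,\frac1{ng^p}\sum_lL(V_l(Z_i))\,\{D(Z_l)^{-1}+o_p(1)\}$$

depend only on the design. On $G$ we have $|a_i|\le CI_i$.

If $Z_i\notin B_g$, then $D(Z_l)=\varphi(t,Z_i)+O(g)$ in every nonzero term. Moreover, $(ng^p)^{-1}\sum_lL(V_l(Z_i))=\psi(Z_i)+o_p(1)$, by Lemma A1 and the Lipschitz continuity of $\psi$ on $B$. Therefore, on $G$,

$$a_i=K(U_i)\frac{\psi(Z_i)}{\varphi(t,Z_i)}+\eta_i,\qquad|\eta_i|\le I_i\big(o_p(1)+C\,\mathbb 1\{Z_i\in B_g\}\big).$$

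Given the design, $(nh^k)^{-1/2}\sum_i\eta_i\sigma(X_i)\varepsilon_i$ has mean zero and variance at most $C(nh^k)^{-1}\sum_i\eta_i^2=o_p(1)+O_p(g)$. Consequently,

$$\sqrt{nh^k}\,R_3=\sum_i\xi_i+o_p(1),\qquad\xi_i=\frac{K(U_i)}{\sqrt{nh^k}}\,\frac{\psi(Z_i)}{\varphi(t,Z_i)}\,\sigma(X_i)\varepsilon_i .$$

The $\xi_i$ are i.i.d. and centered, and

$$nE\xi_1^2=\iint K^2(u)\frac{\psi^2(z)}{\varphi^2(t,z)}\,(\sigma^2\varphi)(t+hu,z)\,du\,dz\to v_0 .$$

For each $\eta>0$, the Lindeberg sum is at most $CE[\varepsilon^2\,\mathbb 1\{C|\varepsilon|>\eta\sqrt{nh^k}\}]$, which tends to zero. Thus $\sqrt{nh^k}R_3\xrightarrow{\mathcal L}N(0,v_0)$. Together with (A.5) and (A.8), this proves (A.1).

*(vi) Conclusion.* Under (A2a), $h^2$ has the same order as $(nh)^{-1/2}$. Theorem 1 is therefore (A.1) with $k=1$, since $F_\alpha^{(2)}=f_\alpha^{(2)}$ by Lemma 1.

Under (A2b), $h^2$ has the same order as $(nh^2)^{-1/2}$. Apply (A.1) to the three estimators in (5). The random terms of $\hat F_\alpha$, $\hat F_\beta$, and $n^{-1}\sum Y_i$ are $O_p\{(nh)^{-1/2}\}=o_p(h^2)$, so only that of $\hat F_{\alpha\beta}$ survives. By Lemma 1,

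$$\Delta F_{\alpha\beta}-F_\alpha^{(2)}-F_\beta^{(2)}=\Delta f_{\alpha\beta},$$

and Theorem 2 follows. In both theorems the shift is $o(h^2)$ when $g/h\to0$. ∎

**Proof of Theorem 3.** In (A.6), fix $X_1$ and $(u,v)$, and average over $X_3,\dots,X_n$. Write $S=S(Z_1)$ and $\bar S=\bar S(Z_1)$. The first two observations contribute $O(1/N)$ to $S$. Hence, uniformly,

$$E(S-\bar S)=O(1/N),\qquad E\|S-\bar S\|^2=O(1/N).$$

For large $n$ we have $\|\bar S^{-1}\|\le C_0/2$, and then

$$\|S^+-\bar S^{-1}+\bar S^{-1}(S-\bar S)\bar S^{-1}\|\le C\|S-\bar S\|^2 .$$

Indeed, if $\|S-\bar S\|\le1/C_0$, then $S^+=S^{-1}$ and the bound follows from the Neumann series. Otherwise it holds because the left side is at most $C(1+\|S-\bar S\|)$.

It follows that

$$E\{\omega(u,v)\mid X_1\}=K(u)L(v)\,e^\top\bar S^{-1}r(u)+O(1/N).$$

Both the main term and the remainder are even in $v$. By (A.7), the remainder contributes $O(g^2/N)$ to (A.6), and $E\gamma(Z)=O(g^2)$. Since $1/n\le1/N$, the first claim follows.

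Under the additional conditions, let $z\notin B_g$. Then $H_z(u,\cdot)$ vanishes at zero, and its derivatives of order $q$ are $O(g^q)$. Its Taylor polynomial of degree $q-1$ integrates to zero against $L$. Thus $\gamma(z)=O(g^q)$ uniformly off $B_g$, which gives (7). ∎

**Proof of Proposition 1.** The kernel (8) is Lipschitz continuous and has order four. Its integral $\Lambda$ increases from $1/2$ on $[0,\sqrt{3/7}]$ and then decreases to $\Lambda(1)=1$, so (A0) holds. The bandwidth conditions of STY hold because $g^4/h^2=h\to0$, while $nhg^2$ and $nh^2g$ grow like positive powers of $n$.

For each of $\hat F_1$, $\hat F_2$, and $\hat F_{12}$, the coordinate $x_3$ is a nuisance direction and $\bar S=DM$ exactly. The factors belonging to the other coordinates cancel, leaving

$$\gamma(z)=\frac{\int L(v)(2x_3gv+g^2v^2)\,\mathbb 1\{0\le x_3+gv\le1\}\,dv}{\int L(v)\,\mathbb 1\{0\le x_3+gv\le1\}\,dv}.$$

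This is zero for $g\le x_3\le1-g$, and it is $O(g^2)$ for $x_3<g$. For $x_3=1-gs$ with $0\le s\le1$, it equals $2g\Gamma(s)/\Lambda(s)+O(g^2)$, where

$$\Gamma(s)=\int_{-1}^svL(v)\,dv=\tfrac5{64}(1-s^2)^2(7s^2-1).$$

By Theorem 3, each of $\theta_1$, $\theta_2$, and $\theta_{12}$ equals $\kappa g^2+o(g^2)$, with $\kappa=2\int_0^1\Gamma/\Lambda$.

We show that $\kappa<0$. First, $\int_0^1\Gamma=-\int_0^1v^2L(v)\,dv=0$. Next, $\Gamma$ changes sign from negative to positive at $s_0=1/\sqrt7$, where

$$\Lambda(s_0)=\frac12+\frac{67}{56\sqrt7}<1 .$$

By the shape of $\Lambda$, the difference $\Lambda(s)-\Lambda(s_0)$ has the same sign as $\Gamma(s)$ on $(0,1)$. Hence

$$\kappa=2\int_0^1\Gamma(s)\Big\{\frac1{\Lambda(s)}-\frac1{\Lambda(s_0)}\Big\}\,ds<0 .$$

Finally, $g^2/h^2=h^{-1/2}\to\infty$. Thus $\theta_1/h^2\to-\infty$ and $\theta^*_{12}/h^2=\{-\kappa+o(1)\}g^2/h^2\to+\infty$. The assertion now follows from Theorems 1 and 2. ∎
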